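# Bounded-Degree Rooted Trees and TDI-ness on Cacti and on Series-Parallel Graphs with Restricted Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerivin and Zhao described the bounded-degree rooted tree polytope by totally dual integral (TDI) systems on trees and on cycles. We give TDI descriptions in the edge variables for every series-parallel graph in which each node whose capacity lies strictly between 1 and its degree has at most two edges in every block. This covers all cacti with all capacities. For cacti we also obtain an explicit description that can be separated in linear time, and a TDI system with integer coefficients of size at most $\exp((1+o(1))\sqrt{n\ln n})$, where $n$ is the number of nodes. In the worst case, every integer description in the edge variables needs coefficients of this size. Examples show that neither hypothesis can be dropped for our systems.

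**Keywords:** Bounded-Degree Rooted Tree; Polytope; Cactus; Series-Parallel Graph; Total Dual Integrality

**Mathematics Subject Classification.** 90C27, 90C57, 52B05, 05C85

## 1. Introduction

Let $G=(V,E)$ be a graph with a root $r\in V$ and a positive integer capacity $c_v$ at each node $v$. A *rooted tree* is a subtree of $G$ that contains $r$, possibly as its only node. It is *bounded-degree* if each node $v$ has degree at most $c_v$ in it. The *Bounded-Degree Rooted Tree (BDRT) polytope* $\mathcal B(G,r,\mathbf c)\subseteq\mathbb R^E$ is the convex hull of the edge incidence vectors of these trees.

The model comes from peer-to-peer streaming, and the optimization problem is NP-hard [7]. Kerivin and Zhao [9] described $\mathcal B(G,r,\mathbf c)$ by TDI systems when $G$ is a tree or a cycle. They used upload-capacity inequalities and a rooted form of the matching-partition inequalities of [3]; a computational study appears in [8]. They also found facets across articulation nodes that belong to none of their families, and judged a decomposition at arbitrary articulation nodes unlikely to work [9, Section 5]. We know of no later description for arbitrary capacities, even on graphs with a single cycle.

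More is known when capacities are absent and node variables are allowed. Goemans [5] described the rooted tree polytope of a series-parallel graph in edge and node variables. Margot, Prodon and Liebling [11] did the same for unrooted trees. These are integrality theorems, and to our knowledge the systems have not been shown to be TDI. For TDI systems for other connectivity problems on series-parallel graphs, see [1] and its references.

This paper extends the theorems of [9] to all instances satisfying Assumption 1 below. Section 2 adds capacities to Goemans' formulation, and Section 3 derives inequalities in the edge variables from it. Section 4 proves that both resulting systems are exact and TDI under Assumption 1. It then gives more explicit systems for cacti with arbitrary capacities, and determines the worst-case growth of their coefficients. Section 5 shows that the hypotheses cannot be dropped, and corrects the decomposition theorem at the root stated in [9].

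We end this section with notation. Throughout, $G$ is simple and connected, and $n=|V|\ge2$. For $S\subseteq V$, the edges with both ends in $S$ form $E[S]$, and those with exactly one end in $S$ form $\delta(S)$. We write $x(A)=\sum_{a\in A}x_a$. A *block* is a bridge or a maximal 2-connected subgraph. A *cactus* is a connected graph whose blocks are edges or cycles.

A graph is *series-parallel* if it has no $K_4$ minor or, equivalently, contains no subdivision of $K_4$ [4]. A *2-tree* is built from a single edge by repeatedly adding a node adjacent to exactly the two ends of an existing edge. Every series-parallel graph with at least two nodes is a spanning subgraph of a 2-tree [4, 12].

Let $V_c=\{v\in V:c_v<|\delta(v)|\}$ be the set of nodes whose capacity matters. Call $v$ *thin* if it is joined to each component of $G-v$ by at most two edges, that is, if it has at most two edges in each block.

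**Assumption 1.** *The graph $G$ is series-parallel, and every $v\in V_c$ is thin or has $c_v=1$.*

This assumption is made only where stated. It holds for every cactus, whatever the root and the capacities.

## 2. The BDRT polytope

For a subtree $T$, let $x^T$ and $y^T$ be the incidence vectors of its edges and of its nodes. Let $\mathcal T(\mathbf c)$ be the set of bounded-degree rooted trees, and put
$$\mathcal Q(G,r,\mathbf c)=\operatorname{conv}\{(x^T,y^T):T\in\mathcal T(\mathbf c)\}.$$
This polytope projects onto $\mathcal B(G,r,\mathbf c)$. Its points satisfy

$$x(E)-y(V\setminus\{r\})=0,\tag{1}$$
$$y_r=1,\tag{2}$$
$$x(E[S])-y(S\setminus\{k\})\le0\qquad\text{for all }k\in S\subseteq V,\tag{3}$$
$$x(\delta(v))-c_vy_v\le0\qquad\text{for all }v\in V_c,\tag{4}$$
$$-x_e\le0\qquad\text{for all }e\in E.\tag{5}$$

Goemans' theorem [5] states that these rows define $\mathcal Q(G,r,\mathbf c)$ when $G$ is series-parallel and $V_c=\emptyset$. Our proofs do not use it.

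A system is TDI if its dual linear program has an integer optimal solution for every integer objective with a finite maximum. We say that a system *integrally implies* an inequality if that inequality, including its right-hand side, is an integer combination of the rows, with nonnegative multipliers on the inequality rows.

**Proposition 2.1.** *Let a linear system be valid for a finite nonempty set $X$ of integer points. Suppose that, for every integer vector $a$, it integrally implies $a\xi\le\max\{a\xi':\xi'\in X\}$. Then it defines $\operatorname{conv}X$ and is TDI.*

*Proof.* The implied inequalities define $\operatorname{conv}X$. Each combination is an integer dual solution whose value is attained by a feasible point, so it is optimal. □

## 3. New valid inequalities

### 3.1. Regular inequalities

Let $\mathcal F$ be a multiset of rows of (3) and (4), and write their sum as $ax-\ell y\le0$. Call $\mathcal F$ *regular of degree $K$* if $\ell_v=K$ for all $v\ne r$. Its *regular inequality* is
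$$ax-Kx(E)\le\ell_r.\tag{6}$$
Eliminating node variables through uniform covers is the idea behind the combinatorial design inequalities of [5] for Steiner trees.

**Theorem 3.1.** *Every solution of (1)–(5) satisfies (6). In particular, (6) is valid for $\mathcal B(G,r,\mathbf c)$.*

*Proof.* By (1) and (2), $\ell y=Kx(E)+\ell_r$. □

A nonempty regular multiset, and its inequality, are *minimal* if no nonempty proper sub-multiset is regular. Removing a regular sub-multiset preserves regularity, so every regular inequality is a sum of minimal ones. The multiplicity vectors of the minimal multisets are pairwise incomparable. By Dickson's lemma there are finitely many of them.

Both families of [9] arise in this way when no node other than $r$ has capacity 1.

- Take a partition $S_0,\dots,S_h$ of $V$ with $r\in S_0$, and edges $k_iv_i\in E[S_i]$ for $i\ge1$. The rows (3) for $(S_0,r)$, $(S_i,k_i)$ and $(\{k_i,v_i\},v_i)$ form a regular multiset of degree 1. It gives a rooted matching-partition inequality.
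- Take $v\in S\cap V_c$ with $r\notin S$. Row (4) for $v$, together with $c_v$ copies of each of the rows for $(S,v)$ and $(V\setminus S,r)$, gives the upload-capacity inequality $x(\delta(v))\le c_vx(\delta(S))$.

### 3.2. Block inequalities and balanced inequalities

Let $G$ be a cactus, and identify each block $B$ with its edge set. Let $t_B$ be the node of $B$ nearest to $r$, and let $B^\circ$ be the set of its other nodes. Each $v\ne r$ lies in $B^\circ$ for exactly one block $B=B(v)$, and we put $t(v)=t_{B(v)}$. Then $t$ is the parent map of a tree on $V$ with root $r$. Let $D(v)$ consist of $v$ and its descendants in this tree.

A *probe* is a triple $p=(A_p,d_p,s_p)$ of one of three kinds:

- $(\{e\},1,v)$, where $v$ is an end of the edge $e$;
- $(\delta(v),c_v,v)$, where $v\in V_c$;
- $(B,|B^\circ|,t_B)$, where $B$ is a cycle.

A cactus has at most $3n/2$ edges and at most $n/2$ cycles, so the set $P$ of probes has $|P|\le5n$. Put
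$$L=\operatorname{lcm}\{d_p:p\in P,\ s_p\ne r\}.$$

A rooted tree that meets a block $B$ does so in a subtree containing $t_B$. Hence $\mathcal Q(G,r,\mathbf c)$ satisfies
$$x(B)-y(B^\circ)=0\qquad\text{for all blocks }B,\tag{7}$$
$$x(A_p)-d_py_{s_p}\le0\qquad\text{for all }p\in P,\tag{8}$$
$$y_v-y_{t(v)}\le0\qquad\text{for all }v\ne r.\tag{9}$$
We call (2), (5), (7)–(9) the *compact system*. It has $O(n)$ nonzero coefficients.

Choose nonnegative integers $\mu_p$ for the probes and $K_B$ for the blocks, and define
$$b_v=\sum_{p:\,s_p\in D(v)}\mu_pd_p-\sum_{v'\in D(v)\setminus\{r\}}K_{B(v')}.$$
The pair $(\mu,K)$ is *balanced* if $b_v\ge0$ for all $v\in V$. Its *balanced inequality* is
$$\sum_p\mu_p\,x(A_p)-\sum_BK_B\,x(B)\le b_r.\tag{10}$$

**Theorem 3.2.** *On a cactus, every balanced inequality is valid for $\mathcal B(G,r,\mathbf c)$.*

*Proof.* Add (7), (8), (9) and (2) with the multipliers $-K_B$, $\mu_p$, $b_v$ and $b_r$. All node variables cancel. □

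Two special cases will suffice to describe the polytope. A single probe gives
$$x(A_p)\le d_p\qquad\text{for all }p\in P.\tag{11}$$
Next, fix a block $B$ and choose for each $v\in B^\circ$ a probe $p_v$ with $s_{p_v}\in D(v)$. Taking $K_B=L$, $\mu_{p_v}=L/d_{p_v}$ and all other entries zero gives $L$ times the *block inequality*
$$\sum_{v\in B^\circ}\frac{x(A_{p_v})}{d_{p_v}}-x(B)\le0.\tag{12}$$

For example, let $f_1,e_3,e_4,e_5,f_2$ be the consecutive edges of a cycle, starting at $r$. Give the two neighbours of $r$ capacity 2, and attach pendant edges $e_1,e_2$ to them. Choose the probes of the second kind at these two nodes, and an incident edge at each of the other two nodes of $B^\circ$. After multiplication by 2, the four possible choices give exactly the four unexplained inequalities at the end of [9, Section 5]. One of them is
$$x_{e_1}+x_{e_2}+2x_{e_4}-x_{e_3}-x_{e_5}-x_{f_1}-x_{f_2}\le0.$$

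## 4. Characterizations of $\mathcal B(G,r,\mathbf c)$ and TDI-ness

### 4.1. On series-parallel graphs

**Theorem 4.1.** *Under Assumption 1, the following hold.*

(a) *The system (1)–(5) defines $\mathcal Q(G,r,\mathbf c)$ and is TDI.*

(b) *The system formed by (5) and the minimal regular inequalities defines $\mathcal B(G,r,\mathbf c)$ and is TDI.*

The proof rests on two lemmas. The first removes one capacity by means of an integer Lagrange multiplier. The second constructs an integer dual solution once no capacity is left.

#### 4.1.1. Capacities and subproblems

Given integer weights $w\in\mathbb Z^E$ and $\pi\in\mathbb Z^V$, put $\omega(T)=wx^T+\pi y^T$ and $z=\max\{\omega(T):T\in\mathcal T(\mathbf c)\}$.

**Lemma 4.2.** *Let $G$ be any connected graph, and let $v\in V_c$ be thin or have $c_v=1$. Obtain $\mathbf c'$ from $\mathbf c$ by raising $c_v$ to $|\delta(v)|$. Then there is an integer $\lambda\ge0$ such that*
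$$z=\max_{T\in\mathcal T(\mathbf c')}\Big[\omega(T)+\lambda\big(c_vy^T_v-x^T(\delta(v))\big)\Big].$$

*Proof.* The added term is nonnegative on $\mathcal T(\mathbf c)$. A tree of $\mathcal T(\mathbf c')$ that avoids $v$ lies in $\mathcal T(\mathbf c)$, and its added term is zero. So it suffices to choose $\lambda$ such that the bracket is at most $z$ for every $T\in\mathcal T(\mathbf c')$ containing $v$.

*Case 1: $c_v=1$ and $v\ne r$.* The factor multiplying $\lambda$ is $0$ if $T\in\mathcal T(\mathbf c)$, and at most $-1$ otherwise. Any sufficiently large $\lambda$ works.

*Case 2: $c_v=1$ and $v=r$.* Take $\lambda=z-\pi_r\ge0$. If $T$ has $j$ edges at $r$, it consists of $j$ branches that share only $r$, and each branch lies in $\mathcal T(\mathbf c)$. Thus $\omega(T)\le\pi_r+j\lambda$, and the bracket is at most $\pi_r+\lambda=z$.

*Case 3: $c_v\ge2$ and $v$ is thin.* Let $H_1,\dots,H_m$ be the components of $G-v$ that do not contain $r$. Consider the subtrees of $G[V(H_i)\cup\{v\}]$ that contain $v$, have at most $j$ edges at $v$, and respect the capacities in $H_i$. Let $g_i(j)$ be their maximum weight, with $\pi_v$ not counted.

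A subtree with two edges at $v$ splits into two subtrees with one edge at $v$. Therefore
$$0=g_i(0)\le g_i(1)\le g_i(2)\le2g_i(1).$$
Since $v$ is thin, $g_i(j)=g_i(2)$ for $j\ge2$. So each $g_i$ is nondecreasing and concave. It follows that
$$g(j)=\max\Big\{\sum_ig_i(j_i):\sum_ij_i\le j\Big\}$$
is the sum of the $j$ largest increments of the functions $g_i$, with $g=0$ if $m=0$. In particular, $g$ is integer-valued, nondecreasing and concave.

Let $J=\{c_v-2,c_v-1\}$ if $v\ne r$, and $J=\{c_v-1,c_v\}$ if $v=r$. Let $\lambda$ be the increment of $g$ between the two members of $J$. Concavity gives
$$g(j)+\lambda(j'-j)\le g(j')\qquad\text{for all }j\ge0,\ j'\in J.$$

Delete the nodes of all the $H_i$ from $T$. This leaves a rooted tree $T_0$ in which $v$ has some degree $d$. If $v=r$ then $d=0$, and otherwise $d\in\{1,2\}$. In both cases $c_v-d\in J$. If $T$ has $j$ further edges at $v$, the bracket is at most
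$$\omega(T_0)+g(j)+\lambda(c_v-d-j)\le\omega(T_0)+g(c_v-d).$$
The right side is the weight of a tree in $\mathcal T(\mathbf c)$, so it is at most $z$. □

#### 4.1.2. Dual construction and TDI-ness

We eliminate nodes of degree two, as in the Steiner tree algorithm of Wald and Colbourn [12], and lift a dual solution back through each step. The induction needs one more variable $u_e$ for each edge. On a subtree $T$, it takes the value 1 if both ends of $e$ lie in $T$, and 0 otherwise.

Call the following linear forms *elementary*:
$$\begin{aligned}
&x_e&&(e\in E),\\
&\Gamma(S,k)=y(S\setminus\{k\})-x(E[S])&&(k\in S\subseteq V),\\
&\Gamma(S,st)=y(S\setminus\{s,t\})+u_{st}-x(E[S])&&(S\subseteq V,\ st\in E[S]).
\end{aligned}$$
For an edge $e=st$, the forms $y_s-x_e$, $y_t-x_e$ and $u_e-x_e$ are elementary. Hence $y_s$ is a sum of two elementary forms.

**Lemma 4.3.** *Let $G$ be a 2-tree, and let $F=ay+qu-wx$ have integer coefficients with $q\ge0$. If $F(T)\ge0$ for every subtree $T$, rooted or not, then $F$ is a sum of elementary forms, with repetitions allowed.*

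*Proof.* Single-node subtrees show that $a\ge0$. We use induction on $n$. If $G$ is a single edge $e=st$, then
$$F=a_s(y_s-x_e)+a_t(y_t-x_e)+q_e(u_e-x_e)+F(G)\,x_e.$$

Otherwise, choose a node $v$ with exactly two edges $e=sv$ and $f=tv$, such that $g=st$ is an edge and $G-v$ is a 2-tree. Write $\xi^+=\max\{\xi,0\}$, and put
$$\alpha=(w_e-q_e-a_v)^+,\qquad\beta=(w_f-q_f-a_v)^+,$$
$$\rho_e=w_e-q_e-\alpha,\qquad\rho_f=w_f-q_f-\beta,$$
$$Q=\min\{\alpha+\beta,\ \alpha+q_e,\ \beta+q_f\},\qquad R=\rho_e+\rho_f-a_v.$$
Note that $\rho_e,\rho_f\le a_v$, and hence $R^+\le a_v$. Define a form $F'$ on $G-v$ by dropping the variables of $v$, $e$ and $f$, and changing four coefficients:
$$a'_s=a_s-\alpha,\qquad a'_t=a_t-\beta,\qquad q'_g=q_g+Q,\qquad w'_g=\max\{w_g,Q+R\}.$$

*Step 1: $F'(T)\ge0$ for every subtree $T$ of $G-v$.* In each case we exhibit a subtree of $G$ on which $F$ takes the value $F'(T)$.

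- If $T$ contains neither $s$ nor $t$, take $T$ itself.
- If $T$ contains $s$ but not $t$, then $F'(T)=F(T)-\alpha$. Take $T$ if $\alpha=0$, and $T+e$ otherwise. The case of $t$ without $s$ is symmetric.
- Suppose $s,t\in T$, and either $g\notin T$ or $w'_g=w_g$. Then
$$F'(T)=F(T)-\alpha-\beta+Q=F(T)-\max\{0,\ \alpha-q_f,\ \beta-q_e\}.$$
If the maximum is $0$, take $T$. If it is $\alpha-q_f>0$, then $\alpha>0$ and $F(T+e)=F(T)+a_v+q_e+q_f-w_e=F'(T)$. In the remaining case take $T+f$.
- If $g\in T$ and $w'_g=Q+R$, then
$$F'(T)=F(T)+w_g-\alpha-\beta-R=F(T-g+e+f).$$

*Step 2: lifting.* By induction, $F'$ is a sum of elementary forms. Comparing the coefficients of $u_g$ shows that exactly $q'_g\ge Q$ of the terms have the form $\Gamma(S,g)$. Comparing those of $x_g$ shows that at least $w'_g\ge Q+R$ terms have the form $\Gamma(S,\cdot)$ with $s,t\in S$. We can therefore select $Q$ terms $\Gamma(S,g)$, and $R^+$ further terms $\Gamma(S,\cdot)$ with $s,t\in S$.

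Define the nonnegative integers
$$Q_e=\min\{\beta,q_e\},\qquad Q_f=\min\{\alpha,q_f\},\qquad Q_v=\min\{\alpha-Q_f,\ \beta-Q_e\}.$$
Their sum is $\min\{\alpha+Q_e,\beta+Q_f\}=Q$. Replace the selected terms as follows.

| Number of terms | Old term | New term | New minus old |
|---|---|---|---|
| $Q_v$ | $\Gamma(S,g)$ | $\Gamma(S\cup\{v\},v)$ | $y_s+y_t-u_g-x_e-x_f$ |
| $Q_e$ | $\Gamma(S,g)$ | $\Gamma(S\cup\{v\},e)$ | $u_e+y_t-u_g-x_e-x_f$ |
| $Q_f$ | $\Gamma(S,g)$ | $\Gamma(S\cup\{v\},f)$ | $y_s+u_f-u_g-x_e-x_f$ |
| $R^+$ | $\Gamma(S,\cdot)$ | $\Gamma(S\cup\{v\},\cdot)$ | $y_v-x_e-x_f$ |

The result $F''$ is a sum of elementary forms of $G$.

*Step 3: the remainder.* Collecting coefficients gives
$$\begin{aligned}
F-F''={}&(\alpha-Q_v-Q_f)(y_s-x_e)+(q_e-Q_e)(u_e-x_e)\\
&+(\beta-Q_v-Q_e)(y_t-x_f)+(q_f-Q_f)(u_f-x_f)+(w'_g-w_g)x_g\\
&+(a_v-R^+)y_v-(\rho_e-R^+)x_e-(\rho_f-R^+)x_f.
\end{aligned}$$
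The first two lines consist of elementary forms with nonnegative integer multipliers.

Each of the numbers $0$, $\rho_e-R^+$, $\rho_f-R^+$ and $\rho_e+\rho_f-2R^+=a_v+R-2R^+$ is at most $a_v-R^+$. Hence
$$(\rho_e-R^+)^++(\rho_f-R^+)^+\le a_v-R^+.$$
The third line is therefore a nonnegative integer combination of $y_v-x_e$, $y_v-x_f$, $y_v$, $x_e$ and $x_f$. This completes the induction. □

*Proof of Theorem 4.1.* (a) By Proposition 2.1, it suffices to show that (1)–(5) integrally implies $wx+\pi y\le z$ for all integer $w$ and $\pi$. We use induction on $|V_c|$.

Suppose that $V_c=\emptyset$, and consider
$$F=zy_r-wx-\pi y+M\big(y(V\setminus\{r\})-x(E)\big).$$
The expression multiplying $M$ is $0$ on rooted trees and $1$ on all other subtrees. So $F$ is nonnegative on all subtrees of $G$ when the integer $M$ is large.

Extend $G$ to a 2-tree on $V$. Give each new variable $x_e$ an integer coefficient in $F$ so large that $F$ stays nonnegative on all subtrees. Apply Lemma 4.3 with $q=0$. No term of the resulting sum contains a variable $u_e$, because these variables occur in elementary forms only with positive sign. Setting the new variables to zero expresses $F$ as a sum of forms $x_e$ and $\Gamma(S,k)$ of $G$. Thus $-F\le0$ is a sum of rows (3) and (5). Adding $z$ times (2) and $-M$ times (1) gives $wx+\pi y\le z$.

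Now let $v\in V_c$, and take $\mathbf c'$ and $\lambda$ from Lemma 4.2. Assumption 1 also holds for $\mathbf c'$. By induction,
$$wx+\pi y+\lambda\big(c_vy_v-x(\delta(v))\big)\le z$$
is integrally implied. Add $\lambda$ times row (4) for $v$.

(b) Apply the above with $\pi=0$. Let $\mathcal F$ be the multiset of rows (3) and (4) in the combination, and let $-K$ be the multiplier of (1). The multiplier of (2) is $z$. Since the node variables cancel, $\ell_v=K$ for $v\ne r$, and $\ell_r=z$. Hence $\mathcal F$ is regular, and $wx\le z$ is the sum of its regular inequality and rows (5). Split $\mathcal F$ into minimal regular multisets and apply Proposition 2.1. □

### 4.2. On cacti

**Theorem 4.4.** *Let $G$ be a cactus, with any root and any capacities.*

(a) *Inequalities (5), (11) and (12) define $\mathcal B(G,r,\mathbf c)$. They can be separated with $O(n)$ arithmetic operations.*

(b) *The system formed by (5) and the balanced inequalities with all $\mu_p,K_B\le5n^2L$ defines $\mathcal B(G,r,\mathbf c)$ and is TDI.*

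(c) *If $L=1$, then the system (5), (11), (12) is TDI.*

A cycle always has $L=1$, so (c) treats the four cases of [9, Section 4.2] at once.

#### 4.2.1. Compact formulation

**Lemma 4.5.** *On a cactus, the compact system integrally implies $wx+\pi y\le z$ for all integer $w$ and $\pi$. Hence it defines $\mathcal Q(G,r,\mathbf c)$ and is TDI.*

*Proof.* By Theorem 4.1(a), it suffices to derive rows (1), (3) and (4) integrally. Equation (1) is the sum of the equations (7), and the rows (4) are among the rows (8).

For (3), choose a node $k'$ in each component $S'$ of $G[S]$, with $k'=k$ in the component of $k$. The row for $(S,k)$ is the sum of the rows for the pairs $(S',k')$ and the inequalities $-y_{k'}\le0$ for $k'\ne k$. Each of the latter is the sum of $x_e-y_{k'}\le0$ and $-x_e\le0$, for any $e\in\delta(k')$. So we may assume that $G[S]$ is connected.

For each block $H$ of $G[S]$, let $k_H$ be its node nearest to $k$ in $G[S]$. The left side of (3) is the sum over these blocks of $x(H)-y(V(H)\setminus\{k_H\})$. If $H$ is an edge, this is the left side of a row (8). Otherwise $H$ is a cycle $B$ of $G$, and the expression equals
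$$\big(x(B)-y(B^\circ)\big)+\big(y_{k_H}-y_{t_B}\big).$$
The first term comes from (7). The second is zero or comes from (9). □

If $G$ is a tree, (7) identifies $y_v$ with the variable of the edge from $v$ towards $r$. Lemma 4.5 then gives [9, Theorem 4.1].

#### 4.2.2. Projection and TDI-ness

*Proof of Theorem 4.4.* (a) For $x\ge0$, put
$$m_v=\max\{x(A_p)/d_p:s_p\in D(v)\}.$$
Inequalities (11) and (12) say exactly that $m_r\le1$ and that $\sum_{v\in B^\circ}m_v\le x(B)$ for every block $B$. One pass towards the root computes all the $m_v$, with maximizing probes, in $O(n)$ operations. This solves the separation problem.

Suppose that these conditions hold. We construct $y\ge m$ outwards from $y_r=1$. Once $y_t\ge m_t$ is fixed for $t=t_B$, we have $m_v\le m_t\le y_t$ for all $v\in B^\circ$. Moreover, $(B,|B^\circ|,t)$ is a probe whether $B$ is a bridge or a cycle, so
$$\sum_{v\in B^\circ}m_v\le x(B)\le|B^\circ|\,m_t\le|B^\circ|\,y_t.$$
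We can thus choose $y_v\in[m_v,y_t]$ for $v\in B^\circ$ with $y(B^\circ)=x(B)$. The resulting pair $(x,y)$ satisfies the compact system. Lemma 4.5 gives $x\in\mathcal B(G,r,\mathbf c)$.

(b) and (c). Let $w$ be integer and $\pi=0$. By Lemma 4.5, $wx\le z$ is an integer combination of rows of the compact system. Denote the multipliers of (7), (8) and (9) by $-K_B$, $\mu_p$ and $\gamma_v$. The multiplier of (2) is $\gamma_r:=z\ge0$. With the convention $K_{B(r)}=0$, cancellation of the node variables means that
$$\gamma_v=\sum_{p:\,s_p=v}\mu_pd_p-K_{B(v)}+\sum_{v':\,t(v')=v}\gamma_{v'}\qquad\text{for all }v\in V.\tag{13}$$

We first arrange that $K\ge0$. Suppose $K_B<0$. If $B$ is a bridge, the left side of (7) is that of a row (8), and we move the multiplier there. If $B$ is a cycle, (13) gives $\gamma_v\ge-K_B$ for all $v\in B^\circ$. The sum of (7) and the rows (9) for $v\in B^\circ$ is the row (8) of the cycle $B$, and we make this replacement $-K_B$ times. In both cases $K_B$ becomes zero, and the other entries of $K$ are unchanged.

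Now (13) gives $b=\gamma\ge0$. So $(\mu,K)$ is balanced, and $wx\le z$ is the sum of (10) and rows (5). It remains to split (10) into inequalities with small multipliers.

An *allocation* for $(\mu,K)$ is a family of nonnegative integers $\theta_{vp}$, indexed by the pairs with $v\ne r$ and $s_p\in D(v)$, such that
$$\sum_p\theta_{vp}=K_{B(v)}\quad\text{for all }v\ne r,\qquad\sum_v\theta_{vp}\le\mu_pd_p\quad\text{for all }p.$$
A pair that has an allocation is balanced. Conversely, a balanced pair has an allocation: treat each node $v$ after its proper descendants, and note that the probes with $s_p\in D(v)$ then still have $b_v+K_{B(v)}\ge K_{B(v)}$ unused units.

Fix an allocation, and repeat the following operations as long as possible.

1. If $\mu_pd_p-\sum_v\theta_{vp}\ge d_p$ for some $p$, decrease $\mu_p$ by 1.
2. If $B$ is a block such that each $v\in B^\circ$ has a probe $p_v$ with $\theta_{vp_v}\ge L$, decrease $K_B$ and each $\theta_{vp_v}$ by $L$, and decrease each $\mu_{p_v}$ by $L/d_{p_v}$.

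In the second operation the probes $p_v$ are distinct, because the sets $D(v)$ with $v\in B^\circ$ are disjoint. Each operation leaves a nonnegative integer pair with an allocation. Since (10) depends linearly on $(\mu,K)$, the first operation splits off an inequality (11), and the second splits off $L$ times an inequality (12). Both belong to the system in (b).

When the second operation no longer applies, $K_B\le|P|(L-1)$ for every $B$. When the first does not apply either,
$$\mu_pd_p<d_p+(n-1)|P|(L-1),$$
so $\mu_p\le(n-1)|P|(L-1)$. The remaining pair thus has all entries at most $5n^2L$, and it is zero if $L=1$. Proposition 2.1 gives (b) and (c). □

#### 4.2.3. Size of the coefficients

On trees and cycles, coefficients of size at most $n$ suffice [9]. This is far from true on cacti.

**Theorem 4.6.** *For cacti on $n$ nodes, all coefficients and right-hand sides in Theorem 4.4(b) have absolute value at most $\exp((1+o(1))\sqrt{n\ln n})$. Conversely, there are cacti with at most $n$ nodes, maximum degree 4 and $V_c=\emptyset$ for which every integer system defining $\mathcal B(G,r,\mathbf c)$ has a coefficient of absolute value at least $\exp((1-o(1))\sqrt{n\ln n})$.*

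*Proof.* The numbers in Theorem 4.4(b) are $O(n^4L)$, so it suffices to bound $L$. Select one probe for each distinct value $d_p\ge2$. Let $h$ be the number of these values and $\sigma$ their sum.

A selected cycle $B$ contributes $|B^\circ|$ to $\sigma$. A selected node $v$ contributes
$$c_v\le|\delta(v)|-1\le1+\sum_{B:\,t_B=v}\min\{2,|B^\circ|\}.$$
Thus a selected cycle is charged at most $|B^\circ|+2$ in total, and any other block at most $|B^\circ|$. Since $\sum_B|B^\circ|=n-1$, we obtain $h^2/2\le\sigma\le n-1+2h$. Hence $\sigma\le n+O(\sqrt n)$. By Landau's theorem [10], the largest least common multiple of positive integers with sum at most $N$ is $\exp((1+o(1))\sqrt{N\ln N})$. This gives the upper bound.

For the lower bound, let $d_1,\dots,d_h$ be the first $h\ge2$ primes, and put $d_0=h$. Take a cycle $C_0$ on the nodes $r,v_1,\dots,v_h$. Attach at each $v_i$ a cycle $C_i$ with $d_i+1$ edges, and let each capacity equal the degree.

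Put $\bar x_e=d_i/(2d_i+2)$ for $e\in C_i$, $0\le i\le h$. The ratio $\bar x(A_p)/d_p$ is $1/2$ for cycle probes and smaller for edge probes. So $\bar x$ satisfies (5), (11) and (12), and the only tight inequality among them is
$$\sum_{i=1}^h\frac{x(C_i)}{d_i}-x(C_0)\le0.$$
By Theorem 4.4(a), the polytope coincides with this half-space near $\bar x$. Every system defining it therefore contains a positive multiple of this inequality. In an integer multiple, the coefficient on $C_0$ is divisible by $d_1\cdots d_h$.

The graph has $1+h+\sum_{i\ge1}d_i$ nodes. Take $h$ as large as possible with this number at most $n$. The prime number theorem gives $n\sim d_h^2/(2\ln d_h)$ and $\ln(d_1\cdots d_h)\sim d_h\sim\sqrt{n\ln n}$. □

## 5. Sharpness and decomposition at the root

Once subdivisions are taken into account, both graph conditions in Assumption 1 are necessary for our system.

**Theorem 5.1.** *For a connected graph $G$ and a set $W\subseteq V$, the following are equivalent.*

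(i) *$G$ is series-parallel and every node of $W$ is thin.*

(ii) *For every subdivision of $G$, every root, and all capacities with $c_v\ge|\delta(v)|$ for $v\in V\setminus W$, the BDRT polytope is defined by (5) and the regular inequalities.*

*For $W=V$, these conditions hold exactly when $G$ is a cactus.*

*Proof.* Subdivision preserves (i), and the new nodes are thin. So (i) implies (ii) by Theorem 4.1.

Suppose that (i) fails, and replace every edge by a path with three edges. We construct a solution $(\bar x,\bar y)$ of (1)–(5) with $\bar x$ outside the BDRT polytope. By Theorem 3.1, this refutes (ii).

*Case 1: some node of $W$ is not thin.* Take this node as the root $r$. Put $c_r=2$, and let all other capacities equal the degrees. Three neighbours of $r$ lie in one component of $G-r$. A minimal tree joining them in that component yields three internally disjoint paths from $r$ to some node $s$. After subdivision, these paths $P_1,P_2,P_3$ have at least three edges each.

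Let $T_1$ consist of the first two edges of each path. Let $T_2$ be $P_1\cup P_2\cup P_3$ without the first edges of $P_2$ and $P_3$. The midpoint $(\bar x,\bar y)$ of these two rooted trees has $\bar x(\delta(r))=2$, so it satisfies (1)–(5).

Suppose that $\bar x$ is a convex combination of bounded-degree rooted trees. Each of them lies in $P_1\cup P_2\cup P_3$ and contains the second edge of every path. Each also omits the first edge of some $P_i$. It must then reach the second edge of $P_i$ through $s$, so it has degree at least 2 at $s$. This contradicts $\bar x(\delta(s))=3/2$.

*Case 2: $G$ is not series-parallel.* We adapt the familiar odd-hole example for Steiner trees [2, 5], and verify it through the bidirected formulation as in [6]. Let all capacities equal the degrees. Take a subdivision of $K_4$ with branch nodes $r,s_1,s_2,s_3$. On each $s_i$–$s_j$ path, mark an edge that meets neither $s_i$ nor $s_j$. The unmarked edges form nine paths, called *segments*. Three run from $r$ to the nodes $s_i$, and six run from the nodes $s_i$ to the marked edges.

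Direct the segments in this sense, replace each marked edge by two opposite arcs, and give every arc weight $1/2$. Let $\bar x_e$ be the total weight on $e$. Let $\bar y_v$ be the weight entering $v$ for $v\ne r$, and let $\bar y_r=1$. Then $\bar y(S)-\bar x(E[S])$ is the weight entering $S$, plus 1 if $r\in S$. This gives (1). It also gives (3), since $\bar y_k\le1$ and there are $2\bar y_k$ arc-disjoint directed paths from $r$ to each $k\ne r$.

Every tree in a convex combination equal to $\bar x$ lies in the chosen subdivision of $K_4$ and contains the three marked edges. To join them to $r$, it needs at least two of the nodes $s_i$, and hence at least five whole segments. Pick one edge from each segment. Every such tree contains at least five of these nine edges, whereas their total $\bar x$-value is $9/2$. This is a contradiction.

Finally, all nodes are thin exactly when every block is an edge or a cycle. □

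Case 1 also bears on [9, Theorem 5.1], which we have not used. That theorem concerns graphs $G_1$ and $G_2$ sharing only the root. It asserts that the polytope of their union is the product of their polytopes, cut by $x(\delta(r))\le c_r$.

This fails in general. Let $G_1=P_1\cup P_2\cup P_3$, let $G_2$ be a single edge $f$, and put $c_r=3$. Extend the point $\bar x$ of Case 1 by $\bar x_f=1$. It lies in the product and has $\bar x(\delta(r))=3$. But every tree in a decomposition of this point would contain $f$, and so would have at most two edges of $G_1$ at $r$. Case 1 excludes this.

The assertion does hold when $r$ is thin or $c_r=1$. This is immediate if $r\notin V_c$. Otherwise, Lemma 4.2 with $v=r$ gives
$$\mathcal B(G,r,\mathbf c)=\{x\in\mathcal B(G,r,\mathbf c'):x(\delta(r))\le c_r\},$$
and the product lies between $\mathcal B(G,r,\mathbf c)$ and $\mathcal B(G,r,\mathbf c')$.

## 6. Concluding remarks

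We have given TDI descriptions of the BDRT polytope in the edge variables for all cacti, and more generally under Assumption 1. On a cactus, the part of the graph below an articulation node $v$ affects the rest only through the number $m_v$. Eliminating these numbers produces the block inequalities and their large coefficients.

Two questions remain open. We have not determined the irredundant parts of our systems. We also have no description for series-parallel graphs with arbitrary capacities at nodes that are not thin, where Theorem 5.1 shows that further inequalities are needed.
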